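# The Price of Clone Robustness: Sharp Limits for Fair Weightings of Benchmark Prompts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Spectral Average rates a model by weighting each benchmark prompt with the statistical leverage of its embedding in $\mathbb R^d$. It absorbs about $\sigma^{-2}$ approximate clones at distance $\sigma$, and a model cannot raise its rating by failing additional prompts. We ask whether the first property can be improved without losing the second. We consider all ratings that average rewards with weights determined by the embeddings, measure distances relative to the benchmark, and assume *fairness*: nearly identical prompts receive nearly equal weight. For $d\ge3$ the answer is no. Suppose that, for some $p>2$, such a rating holds every cluster of $\sigma^{-p}$ clones to weight $1/d+o(1)$ as $\sigma\to0$. Then adding prompts on which a model scores zero can multiply a rating by $\Omega_p(d^{p/2-1})$, and can raise a rating by $\Omega(\min\{1,p-2\})$. The $\ell_p$ Lewis weights attain both bounds up to constants. For $d=2$ there is no trade-off. For linearly invariant weightings that never reward failure, we also show, without fairness but with unnormalized clones, that the noise leakage of the Spectral Average is unavoidable up to $1/d$.

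## KEYWORDS

Foundation Model Evaluation, Approximate Clones, Statistical Leverage, Lewis Weights, No-Show Paradox

## 1 INTRODUCTION

Benchmarks contain repeated and paraphrased prompts, and mean accuracy counts every repetition. Kaisers, Gemp, Lanctot, Larson and Piliouras [6] address this by whitening the prompt embeddings. Their *Spectral Average* weights prompts by statistical leverage, so any number of exact clones carries weight at most $1/d$. For $M$ approximate clones at distance $\sigma$, their guarantee lasts while $M\sigma^2$ is small in the whitened geometry. They also observe *spectral cannibalism*: new prompts can only lower the weights of existing ones.

The limit $M\approx\sigma^{-2}$ looks like an artifact of using second moments. Indeed, whitening with fourth moments moves it to $\sigma^{-4}$. Table 1 shows a side effect. An Expert fails one additional prompt and thereby overtakes a Generalist who does better on that prompt. This resembles the no-show paradox in voting [10], and it is exactly what cannibalism excludes.

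| Rating | Expert, six prompts | Expert, after failing a seventh | Generalist |
|---|---|---|---|
| Arithmetic mean | 0.333 | 0.286 | 0.4 |
| Spectral Average | 0.333 | 0.333 | 0.4 |
| Fourth-moment (Lewis) rating | 0.333 | **0.424** | 0.4 |

**Table 1: A more clone-robust rating rewards a wrong answer. Section 5.1 derives the entries.**

We ask whether every improvement on the Spectral Average has this defect. Among fair weightings in dimension at least three, with clones measured relative to the benchmark, every improvement of the exponent does. We also determine the size of the defect up to constants.

Our contributions are as follows. **Framework (Section 3):** We assign to any weighting a *clone exponent* and two measures of how much it rewards failure, and we bound these for Lewis weights. **Sharp Trade-off (Sections 4.1–4.3):** For fair weightings and $d\ge3$, we prove matching lower bounds. In particular, the unregularized Spectral Average has the largest clone exponent compatible with cannibalism. The restriction $d\ge3$ is necessary. **Noise Leakage (Section 4.4):** For linearly invariant, cannibalistic weightings, fair or not, we construct finite clusters of unnormalized clones that capture an orthonormal benchmark. **Examples (Section 5):** We work out Table 1 and evaluate the bounds at $d=768$.

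## 2 BACKGROUND

This section fixes the class of ratings and recalls leverage scores and Lewis weights.

### 2.1 Benchmarks and Weighting Rules

A *benchmark* $D$ is a finite multiset of unit vectors spanning $\mathbb R^d$, whose elements we call prompts. Unions are unions of multisets, and $|\cdot|$ denotes Euclidean length or cardinality. A *weighting rule* $w$ assigns to each benchmark a probability distribution $w_D$ on its prompts, with equal weights on exact copies. A model with rewards $r(v)\in[0,1]$ has rating $\sum_{v\in D}w_D(v)r(v)$. We write $w_D(S)$ for the total weight of $S\subseteq D$.

### 2.2 The Spectral Average

Let $C=\sum_{v\in D}vv^\top$. The unregularized Spectral Average uses the weights $w_D(v)=v^\top C^{-1}v/d$ [6, Proposition 4.2]. Adding prompts increases $C$ in the semidefinite order, so no existing weight increases [6, Corollary 4.3].

### 2.3 Lewis Weights

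For $p\ge2$ and any finite spanning multiset $D$ of nonzero vectors, there is a unique positive definite matrix $Q$ with

$$Q=\sum_{v\in D}(v^\top Q^{-1}v)^{p/2-1}vv^\top \tag{1}$$

(see [8] and [5, Section 4]). The *Lewis weights* are $\ell_v=(v^\top Q^{-1}v)^{p/2}$. They are unchanged by invertible linear maps, and for $p=2$ they are the leverage scores. Put $\tilde v=Q^{-1/2}v$ and $\hat v=\tilde v/|\tilde v|$. Then

$$\ell_v=|\tilde v|^p,\qquad \sum_{v\in D}\ell_v\hat v\hat v^\top=I, \tag{2}$$

so $\ell_v\le1$ and $\sum_v\ell_v=d$. Cohen and Peng proved that adding any number of vectors multiplies each existing Lewis weight by at most $d^{p/2-1}$ [5, Lemmas 5.5 and 5.6].

## 3 METHOD: COMPARING WEIGHTING RULES

To compare the Spectral Average with arbitrary competitors, we state its two guarantees without reference to its formula. We then evaluate them for Lewis weights.

### 3.1 The Clone Exponent

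Whitening judges the difference between two prompts against the spread of the benchmark. We do the same through the **benchmark norm**

$$\|y\|_D=\min\Big\{\sum_{v\in D}|c_v| \;:\; y=\sum_{v\in D}c_vv\Big\}. \tag{3}$$

Every seminorm that is at most $1$ on all prompts is at most $\|\cdot\|_D$. This includes the Euclidean norm, the whitened norm $|C^{-1/2}y|$ and the Lewis norm $|Q^{-1/2}y|$. Prompts that are close in the benchmark norm are therefore close in all three.

**Definition 3.1 (Clone Exponent).** *A multiset $T\subseteq D$ is a $\sigma$-cluster if $\|u-v\|_D\le\sigma$ for all $u,v\in T$. A rule is $p$-robust if, for every $\varepsilon>0$ and all sufficiently small $\sigma$, every $\sigma$-cluster of at most $\sigma^{-p}$ prompts in every benchmark has weight at most $1/d+\varepsilon$. The clone exponent of a rule is the supremum of such $p>0$, or $0$ if there is none.*

A single prompt is a $\sigma$-cluster for every $\sigma$. Hence a rule with positive clone exponent gives each prompt weight at most $1/d$.

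**Definition 3.2 (Fairness).** *A rule is fair if, for all $N$ and $\varepsilon>0$, there is $\delta>0$ such that $|w_D(u)-w_D(v)|\le\varepsilon$ whenever $|D|\le N$ and $\|u-v\|_D\le\delta$.*

This weakens the uniform clone fairness axiom of Berriaud and Wattenhofer [3] for the Euclidean metric: $\delta$ may depend on $N$, and closeness is required in a larger norm.

### 3.2 Rewarding Failure

**Definition 3.3 (Inflation).** *The inflation factor $K(w)\in[1,\infty]$ and the inflation gain $G(w)\in[0,1]$ are the least constants such that*

$$w_{D'}(S)\le K(w)\,w_D(S),\qquad w_{D'}(S)\le w_D(S)+G(w)$$

*for all benchmarks $D\subseteq D'$ and all $S\subseteq D$, with $K(w)=\infty$ if no finite constant works. The rule is cannibalistic if $K(w)=1$, or equivalently $G(w)=0$.*

A model that solves exactly the prompts in $S$ has rating $w_D(S)$. After failing every new prompt, it has rating $w_{D'}(S)$. If this is an increase, the model overtakes any model whose constant reward lies between the two values.

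### 3.3 Lewis Ratings

The *$p$-Lewis rule* is $w_D(v)=\ell_v/d$. For $p=2$ it gives the Spectral Average.

**Proposition 3.4 (Lewis Ratings).** *For $p\ge2$, the $p$-Lewis rule is fair, and every $\sigma$-cluster $T$ of $M$ prompts satisfies*

$$w_D(T)\le\frac1d+\Big(\frac{M\sigma^p}{d}\Big)^{2/p}. \tag{4}$$

*Hence its clone exponent is at least $p$. Moreover, $K\le d^{p/2-1}$ and $G\le p(p-2)/(4\mathrm e)$.*

*Proof.* We have $|\tilde u-\tilde v|\le\|u-v\|_D$ and $|\tilde u|,|\tilde v|\le1$. Thus $|\ell_u-\ell_v|\le p\|u-v\|_D$, which gives fairness.

Fix $v\in T$. Each $\tilde z$ with $z\in T$ lies within $\sigma$ of the line through $\tilde v$, so $1-(\hat z^\top\hat v)^2\le\sigma^2\ell_z^{-2/p}$. By (2) and Hölder's inequality,

$$\sum_{z\in T}\ell_z\le\sum_{z\in T}\ell_z(\hat z^\top\hat v)^2+\sigma^2\sum_{z\in T}\ell_z^{1-2/p}\le1+\sigma^2M^{2/p}d^{1-2/p}.$$

Dividing by $d$ gives (4). The bound on $K$ is that of Cohen and Peng. Appendix A proves the bound on $G$. □

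## 4 THEORETICAL ANALYSIS

We first show that any finite set of directions yields a lower bound on inflation. Suitable directions then match Proposition 3.4. Finally, we treat dimension two and rules that need not be fair.

### 4.1 Inflation from a Set of Directions

**Proposition 4.1 (Directional Bound).** *Let $m\ge2$ and $k\ge1$ satisfy $km\le d-1$. Let $x_1,\dots,x_n$ be pairwise non-parallel unit vectors spanning $\mathbb R^m$, and for $p>0$ put*

$$\kappa_p=\max_j\frac1n\sum_{l=1}^n|x_j^\top x_l|^p,\qquad \Delta_p=\frac kd\Big(\frac1{\kappa_p}-m\Big).$$

*Every fair rule with clone exponent at least $p$ satisfies*

$$K\ge1+\Delta_p,\qquad G\ge\frac{\Delta_p}{n+1}.$$

For the idea, take $k=1$. We place prompts on $n$ lines through a common center, with multiplicities that increase toward the center. Adding a few prompts makes every direction except $x_j$ negligible in the benchmark norm. Robustness then forces weight $1/d$ onto the prompts that remain far from the center, and fairness passes a definite share of it to line $j$. Any line can be singled out in this way, so under cannibalism each must already hold its share. When $\kappa_p<1/m$, there is not enough weight for all of them.

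*Proof.* Fix $0<q<p$, and choose $q'>q$ such that the rule is $q'$-robust. Write $\kappa=\kappa_q\le1$ and $c_{jl}=x_j^\top x_l$. We use parameters $\eta,\sigma,\tau\in(0,1)$, chosen in this order.

**1. The benchmarks.** Let $\Gamma$ be the set of all finite products of nonzero numbers $c_{jl}$ with $j\ne l$, including the empty product $1$. Define the *outer* and *inner levels*

$$A=\{a\in\Gamma:|a|\ge\sigma\},\qquad A_0=\big(\{0\}\cup\{ac_{jl}:a\in A,\ j,l\le n\}\big)\setminus A.$$

Inner levels have absolute value less than $\sigma$. Each generator of $\Gamma$ has absolute value less than $1$, so it occurs $O(\log(1/\sigma))$ times in any product belonging to $A$. Thus $|A|$ and $|A_0|$ are bounded by a polynomial in $\log(1/\sigma)$. Set

$$N_a=\lceil\eta^{-1}|a|^{-q}\rceil\ \ (a\in A),\qquad N_{\rm out}=nk\sum_{a\in A}N_a,\qquad N_a=\lceil N_{\rm out}/\eta\rceil\ \ (a\in A_0).$$

Decompose $\mathbb R^d$ orthogonally into the line of a unit vector $e_0$, $k$ copies of $\mathbb R^m$, and a remainder with orthonormal basis $E$. Thus $|E|=d-1-km$. Write $x^{(s)}$ for the vector $x$ in the $s$-th copy of $\mathbb R^m$. The benchmark $U$ consists of $E$ and $N_a$ copies of

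$$u(a,l,s)=\frac{e_0+\tau a\,x_l^{(s)}}{\sqrt{1+\tau^2a^2}}$$

for every $a\in A\cup A_0$, $l\le n$ and $s\le k$. Each copy keeps its label $(a,l,s)$. The levels $0$ and $1$ ensure that $U$ spans $\mathbb R^d$. Its size does not depend on $\tau$, and for fixed $\eta$,

$$|U|\le\sigma^{-q-o(1)}\quad\text{as }\sigma\to0. \tag{5}$$

Let $R_j$ consist of the prompts $u(a,j,s)$ with $a\in A$, and let $U_0$ consist of all prompts at inner levels. Then

$$U=R_1\sqcup\dots\sqcup R_n\sqcup U_0\sqcup E. \tag{6}$$

Let $H_j$ contain an orthonormal basis of $x_j^\perp$ in each of the $k$ copies, so $|H_j|=k(m-1)$. Put $D_j=U\cup H_j$ and $w_j=w_{D_j}$.

**2. Geometry of $D_j$.** Fix $j$, and call $(ac_{jl},s)$ the *position* of $u(a,l,s)$. The vector

$$f_s=\tau x_j^{(s)}=\sqrt{1+\tau^2}\,u(1,j,s)-e_0$$

has $\|f_s\|_{D_j}\le3$. Expanding in $H_j$ gives $\|(x_l-c_{jl}x_j)^{(s)}\|_{D_j}\le\sqrt m$. Removing the normalizing factor from $u(a,l,s)$ changes it by at most $\tau^2/2$ in this norm. Therefore

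$$\|u(a,l,s)-e_0-ac_{jl}f_s\|_{D_j}\le2\tau\sqrt m. \tag{7}$$

Let $T_j$ consist of the prompts $u(a,l,s)$ with $|ac_{jl}|<\sigma$, and let $F_j$ consist of those with $|ac_{jl}|\ge\sigma$. Note that $U_0\subseteq T_j$. By (7), $T_j$ is a $7\sigma$-cluster whenever $4\tau\sqrt m\le\sigma$. By (5), $|T_j|\le(7\sigma)^{-q'}$ for small $\sigma$. We can therefore fix $\sigma$ so that, for every $j$ and every such $\tau$,

$$w_j(T_j)\le1/d+\eta. \tag{8}$$

By (7), prompts with the same position are within $4\tau\sqrt m$ of each other. Since $|D_j|$ does not depend on $\tau$, fairness lets us fix $\tau$ so small that their weights differ by at most $\eta/|U|$.

**3. Comparing weights at each position.** A prompt of $F_j$ has its level in $A$ and a position $(b,s)$ with $b\in A$. The number of prompts at that position is

$$\sum_{l:\ c_{jl}\ne0,\ b/c_{jl}\in A}N_{b/c_{jl}}\le(1+\eta)\,\eta^{-1}|b|^{-q}\sum_l|c_{jl}|^q\le(1+\eta)\,n\kappa N_b.$$

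Of these, $N_b$ belong to $R_j$. Summing over positions gives

$$w_j(F_j)\le(1+\eta)\,n\kappa\,w_j(R_j)+\eta. \tag{9}$$

A prompt of $T_j\setminus U_0$ has a position $(b,s)$ with $b\in A_0$. It shares this position with the $N_b$ copies of $u(b,j,s)$, so its weight is at most $1/N_b+\eta/|U|$. There are at most $N_{\rm out}$ such prompts. Hence

$$w_j(T_j)\le w_j(U_0)+2\eta. \tag{10}$$

**4. Counting the total weight.** Put $y_j=w_j(T_j\cup E)$. Every single prompt has weight at most $1/d$. Together with (8), this gives

$$y_j\le1-\frac{km}d+\eta,\qquad w_j(F_j)\ge1-\frac{k(m-1)}d-y_j.$$

Now apply (9) and (10). With implied constants depending only on $\kappa$,

$$
\begin{aligned}
n\,w_j(R_j)+w_j(U_0\cup E)&\ge\frac1\kappa\Big(1-\frac{k(m-1)}d-y_j\Big)+y_j-O(\eta)\\
&\ge1+\Delta_q-O(\eta).
\end{aligned}
$$

The second step uses $\kappa\le1$, which makes the expression non-increasing in $y_j$. Averaging over $j$ yields

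$$\sum_{j=1}^nw_j(R_j)+\frac1n\sum_{j=1}^nw_j(U_0\cup E)\ge1+\Delta_q-O(\eta). \tag{11}$$

If every $w_j$ on the left is replaced by $w_U$, the sum equals $1$ by (6). Since $U\subseteq D_j$, the left side of (11) is at most $K$, and also at most $1+(n+1)G$. Let $\eta\to0$, and then let $q\to p$. □

### 4.2 The Price of a Larger Exponent

Let $\mu_p=\mathbb E|\xi_1|^p$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{d-1}$.

**Theorem 4.2 (Price of Clone Robustness).** *Let $d\ge3$ and $2<p<\infty$. Every fair rule with clone exponent at least $p$ satisfies*

$$K\ge\frac1d\Big(1+\frac1{\mu_p}\Big)>1,\qquad G\ge\frac{1-2^{2-p}}{24}. \tag{12}$$

*A fair rule with infinite clone exponent has $K=\infty$ and $G\ge\lfloor(d-1)/2\rfloor/d$.*

*Proof.* For $K$, take $k=1$ and $m=d-1$, so that $1+\Delta_p=(1+1/\kappa_p)/d$. Draw the $x_l$ independently and uniformly from the sphere. Almost surely they are pairwise non-parallel, and they span once $n\ge m$. The functions $x\mapsto\frac1n\sum_l|x^\top x_l|^p$ are $p$-Lipschitz on the sphere. By the law of large numbers on a countable dense set, they almost surely converge uniformly to $\mu_p$. Hence $\kappa_p\to\mu_p$. The bound exceeds $1$ because $\mu_p<\mu_2=1/(d-1)$.

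For $G$, take $m=2$, $k=\lfloor(d-1)/2\rfloor\ge d/4$, and three directions $120^\circ$ apart. Then $\kappa_p=(1+2^{1-p})/3$, and

$$G\ge\frac14\cdot\frac14\cdot\frac{1-2^{2-p}}{1+2^{1-p}}\ge\frac{1-2^{2-p}}{24}.$$

If the exponent is infinite, then $K=\infty$ because $\mu_p\to0$. For $G$, use any $n$ non-parallel directions in the plane. As $p\to\infty$ we have $\kappa_p\to1/n$, so $G\ge\frac kd\cdot\frac{n-2}{n+1}$. Let $n\to\infty$. □

**Corollary 4.3 (Optimality).** *Let $d\ge3$.*

*(a) The largest clone exponent of a fair, cannibalistic rule is $2$, and the Spectral Average attains it.*

*(b) For $2<p<\infty$, let $K^*$ and $G^*$ be the infima of $K$ and $G$ over fair rules with clone exponent at least $p$. With $g$ a standard Gaussian variable,*

$$\frac{(d-1)^{p/2}}{d\;\mathbb E|g|^p}\le K^*\le d^{p/2-1},\qquad \frac{\min\{1,p-2\}}{48}\le G^*\le\min\{1,p-2\}.$$

*The $p$-Lewis rule satisfies both upper bounds.*

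*(c) For fixed $2<p<4$, we have $K^*=(1-o(1))\,d^{p/2-1}$ as $d-1$ tends to infinity through powers of $4$.*

*Proof.* Part (a) and the upper bounds follow from Theorem 4.2, Proposition 3.4 and $G\le1$.

For a standard Gaussian vector $X\in\mathbb R^{d-1}$, Jensen's inequality gives $\mathbb E|g|^p=\mu_p\,\mathbb E|X|^p\ge\mu_p(d-1)^{p/2}$. Also, $1-2^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$. This proves (b).

If $m=d-1$ is a power of $4$, then $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ [4]. Their union has $\kappa_p\le2m^{-2}+m^{-p/2}$. Proposition 4.1 with $k=1$ now gives (c). □

The lower bound on $G$ does not decay with the dimension. In high dimension, a fair rule that absorbs arbitrarily many approximate clones lets some model gain almost half the rating scale by failing prompts.

### 4.3 Two Dimensions

**Proposition 4.4 (Planar Exception).** *For $d=2$, there is a fair, cannibalistic rule under which every $\sigma$-cluster, of any size, has weight at most $1/2+\pi\sigma$.*

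Appendix B gives the construction. The assumption $d\ge3$ in Theorem 4.2 is therefore necessary.

### 4.4 Noise Leakage without Fairness

Theorem 4.2 concerns the limit $\sigma\to0$. We now give a finite statement in which fairness is replaced by an invariance property of leverage scores. In this subsection, prompts may be any nonzero vectors. A rule is *linearly invariant* if $w_{LD}(Lv)=w_D(v)$ for every invertible linear map $L$.

Put $m=d-1$, and consider the orthonormal benchmark $\{e_0,\dots,e_m\}$. We add a multiset $Z$ of $M$ approximate clones of $e_0$. As in [6], their noise mass per dimension is

$$\epsilon_M=\frac1m\sum_{z\in Z}|z-(z^\top e_0)e_0|^2.$$

Call the total weight of $e_1,\dots,e_m$ the *retained weight*. Before cloning, it equals $m/d$ for every linearly invariant rule.

**Theorem 4.5 (Unavoidable Leakage).** *Let $d\ge3$, and let $w$ be cannibalistic and linearly invariant. Let $x_1,\dots,x_n$ be unit vectors spanning $\mathbb R^m$, with $|x_j^\top x_l|\le\theta\le1$ for $j\ne l$. For every integer $t\ge1$ and every $\eta>0$, there are $M=m(n-1)^t$ clones, each within Euclidean distance $\sqrt2\,\theta^t+\eta$ of $e_0$, that reduce the retained weight to at most $tm/n$. If $t=1$ and $\sum_lx_lx_l^\top=\frac nmI$, they can be chosen with $\epsilon_M\le n/m-1+\eta$.*

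The proof is in Appendix C. The theorem has two consequences for such rules.

- **The leakage constant.** Unit vectors with $\sum_lx_lx_l^\top=\frac nmI$ exist for every $n\ge m$. So for every such $n$, some cluster with $\epsilon_M\le n/m-1+\eta$ leaves retained weight at most $m/n$. For the Spectral Average, $e_i^\top C^{-1}e_i\ge1/C_{ii}$ and convexity show that *every* cluster leaves at least $\frac md\cdot\frac1{1+\epsilon_M}$. As $\eta\to0$, the two bounds differ by the factor $(d-1)/d$. Thus, at these noise levels, the leakage term $\frac{d-1}d\cdot\frac{\epsilon_M}{1+\epsilon_M}$ of [6, Theorem 4.5] cannot be lowered by more than $1/d$.

- **Capture of the rating.** Take $n=10tm$ independent uniform unit vectors. The cap bound $\Pr(|x_j^\top x_l|\ge\theta)\le2\mathrm e^{-m\theta^2/2}$ [1] and a union bound allow $\theta=2\sqrt{(\ln n)/m}$, provided this is less than $1$. With $\sigma=2\theta^t$, we get $M\sigma^2\le4m(40t\ln n)^t$. Hence, as $d\to\infty$ with $t=d^{o(1)}$, a cluster of at most $d\,\sigma^{-2-o(1)}$ prompts within distance $\sigma$ of $e_0$ takes at least 90% of the weight.

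## 5 EXAMPLES

The numbers in this section are calculated from formulas. We ran no experiments.

### 5.1 A Minimal Rank Reversal

In $\mathbb R^3$, take the six unit vectors proportional to $(1,\tau\cos\frac{l\pi}3,\tau\sin\frac{l\pi}3)$ for $l=0,\dots,5$. The Expert solves only prompts $0$ and $3$, and the Generalist scores $0.4$ everywhere. By symmetry, all three rules in Table 1 rate the Expert at $1/3$.

Now add the prompt $(0,0,1)$, which the Expert fails. Rescale the second coordinate by $1/\tau$ and let $\tau\to0$. The six prompts tend to $(1,a,0)$, with $a=\pm1$ once each and $a=\pm\frac12$ twice each. Lewis weights pass to this limit, because $C/|D|\preceq Q\preceq C$ and (1) has a unique solution.

For $p=2$, the limiting leverage is $\frac16+\frac{a^2}3$, so the Expert stays at $1/3$. For $p=4$, we have $Q^{-1}=\mathrm{diag}(\alpha,\beta,1)$, and (1) reads

$$1/\alpha=6\alpha+3\beta,\qquad 1/\beta=3\alpha+\tfrac94\beta.$$

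The Expert's rating becomes $\frac23(\alpha+\beta)^2=(9+\sqrt6)/27\approx0.424$.

### 5.2 The Price in Dimension 768

Table 2 evaluates Theorem 4.2 and Proposition 3.4 at the embedding dimension used in [6]. For $p=4$, the lower bound has the closed form $(d^2+2)/(3d)$.

| Clone exponent at least | Every fair rule has $K$ at least | The Lewis rule has $K$ at most |
|---|---|---|
| 2 | 1 | 1 |
| 3 | 17.3 | 27.8 |
| 4 | 256 | 768 |
| 6 | 39,475 | 589,824 |

**Table 2: Worst-case factor by which failed prompts can inflate a rating, for $d=768$.**

## 6 DISCUSSION AND CONCLUSIONS

*Scope.* Theorem 4.2 is a worst-case statement about weighted averages. Its witnesses are ill-conditioned, which makes no difference to a linearly invariant rule. A rule designed for a fixed Euclidean scale need not meet Definition 3.1, and is then not constrained by the theorem. The clones in Theorem 4.5 are not renormalized to unit length. We do not know whether fairness can be removed from Theorem 4.2, or whether a similar trade-off holds for ratings that are nonlinear in the rewards.

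*Regularization.* Our weights sum to one, which corresponds to $\gamma=0$ in [6]. Regularization amounts to adding the vectors $\sqrt\gamma\,e_i$ as prompts with reward zero. A cannibalistic, linearly invariant rule regularized in this way still obeys the bound on retained weight in Theorem 4.5, since the extra vectors can only lower that weight.

*Relation to Clone-Robust Weighting.* Procaccia, Schiffer and Zhang [11] and Berriaud and Wattenhofer [3] construct weights that resist approximate clones in a fixed metric. The closest impossibility result we know is due to Berriaud, Wangsutthitham and Wattenhofer [2, Theorem 6.2]. They show that a symmetric graph weighting, under which exact clones affect only nearby vertices, must sometimes lower a weight when a vertex is deleted. That result is qualitative and relies on locality. We assume no locality, and in our setting cannibalism is compatible with robustness up to a sharp exponent. Mendoza-Smith [9] studies Shapley-style axioms for leverage scores, whereas we characterize their clone exponent as extremal.

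*Relation to Row Sampling.* The failure of monotonicity for Lewis weights with $p>2$, and the upper bound $d^{p/2-1}$, are known [5]. Proposition 4.1 is inspired by sensitivity scores [7], which also test each vector in its most favorable direction. Their total is $d$ for $p=2$ and at most $d^{p/2}$ for $p>2$ (see [14]). The borderline inequality $\kappa_2\ge1/m$ is Welch's bound [13]. These results concern particular formulas. Our contribution is to derive the lower bound for every fair rule from its response to clones alone, and to determine the additive gain up to absolute constants.

*Conclusion.* The noise leakage and the cannibalism of the Spectral Average are linked. For fair weightings in dimension at least three, with clones measured relative to the benchmark, the exponent $2$ can be improved only by sometimes rewarding wrong answers. Lewis weights improve it at the least possible cost, up to constants.

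## A THE INFLATION GAIN OF LEWIS RATINGS

We complete the proof of Proposition 3.4. Let $D\subseteq D'$ have Lewis weights $\ell,\ell'$ and matrices $Q,Q'$. Change coordinates so that $Q=I$. Put $P=(Q')^{-1}$ and $\nu=p/2-1$. For $v\in D$, put $\rho_v=\hat v^\top P\hat v$, so that $\ell'_v=\ell_v\rho_v^{p/2}$.

### A.1 The Eigenvalues of $P$ above One

Dropping the new prompts from equation (1) for $D'$ gives

$$P^{-1}\succeq\sum_{v\in D}\ell_v\rho_v^{\nu}\,\hat v\hat v^\top.$$

Let $x$ be a unit eigenvector of $P$ with eigenvalue $\lambda$. The numbers $\ell_v(\hat v^\top x)^2$ sum to $1$ by (2). Evaluating both sides at $x$ and applying Jensen's inequality gives

$$\ln\lambda\le\nu\sum_{v\in D}\ell_v(\hat v^\top x)^2\ln(1/\rho_v).$$

Let $\Pi$ be the orthogonal projection onto the eigenspaces with $\lambda>1$, and put $t_v=|\Pi\hat v|^2$. Since $P\succeq\Pi$, we have $\rho_v\ge t_v$. Sum over an orthonormal eigenbasis of the range of $\Pi$, and use $t\ln(1/t)\le1/\mathrm e$:

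$$\sum_{\lambda>1}\ln\lambda\le\nu\sum_{v\in D}\ell_v\,t_v\ln(1/t_v)\le\frac{\nu d}{\mathrm e}. \tag{13}$$

### A.2 The Total Increase

Let $u_v=P^{1/2}v/|P^{1/2}v|$. Then $u_v^\top P^{-1}u_v=1/\rho_v$ for $v\in D$, and $\sum_{v\in D'}\ell'_vu_vu_v^\top=I$. Let $W$ be the positive part of the symmetric matrix $I-P^{-1}$. Bernoulli's inequality gives

$$\ell'_v-\ell_v=\ell'_v(1-\rho_v^{-p/2})\le\frac p2\,\ell'_v(1-1/\rho_v)\le\frac p2\,\ell'_v\,u_v^\top Wu_v.$$

Since $W\succeq0$, every $S\subseteq D$ satisfies

$$\sum_{v\in S}(\ell'_v-\ell_v)\le\frac p2\operatorname{Tr}W=\frac p2\sum_{\lambda>1}\Big(1-\frac1\lambda\Big)\le\frac p2\sum_{\lambda>1}\ln\lambda.$$

Applying (13) and dividing by $d$ gives $G\le p(p-2)/(4\mathrm e)$. □

## B THE PLANAR RULE

We prove Proposition 4.4 using random cuts, in the spirit of the Mondrian process [12].

View each prompt as a line through the origin, that is, as a point of the circle $\mathbb R/\pi\mathbb Z$. Give the prompts independent uniform priorities. Draw independent uniform cuts $\xi_1,\xi_2,\dots$ on the circle. Let $J$ be the first index such that $\xi_1$ and $\xi_J$ divide the circle into two arcs that both contain prompts. It is almost surely finite because $D$ spans the plane. Select the prompt of highest priority in each arc. The weight of a prompt is half its probability of being selected.

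*Cannibalism.* Add one prompt, keeping the cuts and the old priorities. The index $J$ cannot increase. If it is unchanged, no old prompt becomes newly selected. If it decreases, one arc contains only the new prompt. The other selection is then the old prompt of highest priority overall, which was selected before. Hence no old weight increases.

*Clusters and fairness.* Let $\Lambda$ be the length of a shortest arc containing all prompts. Let $T$ be a $\sigma$-cluster, and fix $u\in T$. The seminorm $y\mapsto|\det(u,y)|/\Lambda$ is at most $1$ on all prompts. Thus every $v\in T$ satisfies

$$|\det(u,v)|=|\det(u,v-u)|\le\Lambda\sigma.$$

So $T$ lies in an arc of length at most $\pi\Lambda\sigma$.

The cut $\xi_1$ hits this arc with probability at most $\Lambda\sigma\le\pi\sigma$. Given $\xi_1$, the cut $\xi_J$ is uniform outside the gap between consecutive prompts that contains $\xi_1$. That set has length at least $\Lambda$, so $\xi_J$ also hits the arc with probability at most $\pi\sigma$.

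If neither cut hits it, at most one member of $T$ is selected, and all members are equally likely to be selected. Therefore $w_D(T)\le\frac12+\pi\sigma$, and the weights within $T$ differ by at most $\pi\sigma$. Applied to pairs, the latter bound gives fairness. □

## C DERIVATION OF THE LEAKAGE BOUND

We prove Theorem 4.5. We build a chain of shrinking clusters, each of which takes the weight of the previous one, and then delete the intermediate clusters.

Identify $e_0^\perp$ with $\mathbb R^m$, and fix a unit vector $f\in\mathbb R^m$. For a multiset $B\subset\mathbb R^m$, write $[B]=\{e_0+b:b\in B\}$. Say that $B'$ *suppresses* $B$ if $B\cup B'$ spans $\mathbb R^m$ and $[B]$ has weight at most $1/n$ in the benchmark $\{e_0\}\cup[B]\cup[B']$. An invertible linear map of $\mathbb R^m$ extends to $\mathbb R^d$ by fixing $e_0$, so it preserves this relation.

### C.1 A Chain of Clusters

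**Claim.** *For all $t\ge0$ and $\delta>0$, there are multisets $B_0=\{f\},B_1,\dots,B_t$ of nonzero vectors such that $|B_r|=(n-1)^r$, each $B_{r+1}$ suppresses $B_r$, and $B_t$ lies within $\delta$ of the segment $[-\theta^t,\theta^t]f$.*

The case $t=0$ is trivial. For the induction step, take a chain of length $t$ with accuracy $\delta'=\delta/4$. Choose orthogonal maps $O_1,\dots,O_n$ such that $|O_lf-x_l|\le\delta'$ and $\bigcup_lO_lB_t$ spans $\mathbb R^m$. This is possible because $n\ge m$ and, for a fixed $b\in B_t$, small perturbations of $O_l$ move $O_lb$ over an open subset of a sphere. For $t=0$, take $O_lf=x_l$ exactly.

In the benchmark $\{e_0\}\cup\bigcup_l[O_lB_t]$, some part $[O_jB_t]$ has weight at most $1/n$. By invariance,

$$B_{t+1}=\bigcup_{l\ne j}O_j^{-1}O_lB_t$$

suppresses $B_t$. For $l\ne j$ we have $|(O_jf)^\top O_lf|\le\theta+2\delta'$. Hence every $b\in B_{t+1}$ satisfies $|f^\top b|\le\theta^{t+1}+3\delta'$.

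Now apply to the whole chain a map that fixes $f$ and multiplies $f^\perp$ by a small positive number. This preserves $B_0$ and all suppression relations, and brings $B_{t+1}$ within $\delta$ of the required segment. The claim follows.

If $\sum_lx_lx_l^\top=\frac nmI$, the chain of length one can be chosen with $\sum_{b\in B_1}|b|^2$ arbitrarily close to

$$\sum_{l\ne j}(x_j^\top x_l)^2=\frac nm-1. \tag{14}$$

### C.2 Attacking All Directions

For $i=1,\dots,m$, let $L_i$ be a linear map that fixes $e_0$, sends $f$ to $e_i-e_0$, and maps $\{e_0,f\}^\perp$ isometrically onto $\{e_0,e_i\}^\perp$. It is invertible, and $L_i[B_0]=\{e_i\}$. Define

$$Z=\bigcup_{i=1}^mL_i[B_t],\qquad D=\{e_0,\dots,e_m\}\cup Z,\qquad D'=\{e_0\}\cup\bigcup_{i=1}^m\bigcup_{r=0}^tL_i[B_r].$$

By invariance and cannibalism, each $L_i[B_r]$ with $r<t$ has weight at most $1/n$ in $D'$. Therefore $w_{D'}(\{e_0\}\cup Z)\ge1-tm/n$. Since $D\subseteq D'$, cannibalism also gives

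$$w_D(\{e_0\}\cup Z)\ge1-tm/n.$$

So the retained weight in $D$ is at most $tm/n$.

Finally, the clone $L_i(e_0+b)$ lies within $\sqrt2\,|b|\le\sqrt2(\theta^t+\delta)$ of $e_0$. Its component orthogonal to $e_0$ has length $|b|$, so $\epsilon_M=\sum_{b\in B_t}|b|^2$. Taking $\delta$ small and using (14) proves the remaining assertions. □
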